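\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title{Approximating dissipative systems by symplectic maps without doubling the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson neural network encodes a state once, iterates a symplectic map, and decodes. The standard way to put a general $m$-dimensional system in this form is the cotangent lift, of latent dimension $2m$. We show that the doubling is unnecessary if an arbitrarily small error per step is accepted. Let $f$ be an orientation-preserving diffeomorphism of $\R^m$ with a compact trapping region and attractor $A$. If $m\geq5$ is odd and $A$ has zero $(m-1)$-dimensional Hausdorff measure, then a $C^0$-small perturbation of $f$ is smoothly conjugate, on the whole trapping region, to the restriction of a symplectic diffeomorphism of $\R^{m+1}$ to a forward-invariant hypersurface. With no assumption on $A$, every even latent dimension $2d\geq\max(m+3,6)$ admits models with bounded latent orbits and arbitrarily small error at every step, for all time. The condition $2d>m$ is always necessary. It is also sufficient for volume-contracting systems of even dimension $m\geq4$. The latent map can be a finite SympNet, with an encoder that is Lipschitz but need not be a network.
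\end{abstract}

\begin{IEEEkeywords}
Poisson neural networks, SympNets, dissipative systems, latent dimension, $h$-principle.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{N}{eural} networks with a built-in geometric structure are now a common tool for learning dynamics. Some of them learn a Hamiltonian \cite{hnn}, while SympNets \cite{sympnet} learn a symplectic map directly. The Poisson neural networks (PNNs) of Jin, Zhang, Kevrekidis and Karniadakis \cite{pnn} learn the coordinates as well. They predict the $k$th state by
\begin{equation}\label{eq:pred}
x_k=\Dec\circ\Phi^k\circ\Enc(x_0),
\end{equation}
where $\Phi$ is symplectic in a latent space of dimension $2d$. The encoder $\Enc$ and the decoder $\Dec$ are either a diffeomorphism and its inverse, or the two halves of an autoencoder.

It was observed in \cite{pnn} that such a model can reproduce motions that are not Hamiltonian: an unknotted periodic orbit of any autonomous system fits into latent dimension two. The main question left there is whether whole families of trajectories can be learned by raising the latent dimension. The proposed conjecture is that a flow on an unknotted sphere of odd dimension $m$ is the restriction of a Poisson system of rank $m+1$.

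The known general constructions are far more expensive. The cotangent lift $(x,\xi)\mapsto(f(x),f'(x)^{-T}\xi)$, which goes back to Bateman's doubling of a damped system \cite{bateman}, uses $2m$ dimensions. It underlies the universality of Hamiltonian flows \cite{tao} and the use of SympNets for general maps \cite{celledoni}. Cardona and Presas \cite{cp} realize nonvanishing vector fields in energy levels close to a round sphere, in dimension $3m+3$ or $3m+4$. Recent networks for damped systems keep the dimension low by giving up symplecticity in favor of conformal symplecticity \cite{csymp,cosyn}. To our knowledge, no latent dimension below $2m$ was known to suffice for general systems and unlimited time.

There is good reason to expect $2m$, since a symplectic matrix pairs each contracting direction with an expanding one. We prove that this obstruction disappears under a $C^0$-small change of the system. In odd dimension $m\geq5$, if the attractor has zero $(m-1)$-dimensional measure, a nearby system is \emph{exactly} the restriction of a smooth symplectic map to a hypersurface in $\R^{m+1}$. Thus one extra coordinate can absorb the dissipation of all the others. For an arbitrary attractor and $m\geq2$, we determine the least latent dimension to within one degree of freedom.

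The difficulty is that (\ref{eq:pred}) never encodes again. Gromov's $h$-principle \cite{gromov,em} can approximate an embedding of positive codimension by a symplectic one. However, the image is corrugated and need not stay in the thin neighborhood where the map is controlled, so this does not survive iteration. Buhovsky and Opshtein \cite{bo} obtain an exact contraction of a symplectic submanifold of codimension four, but by a symplectic homeomorphism that is not smooth. We need a smooth map that sends the whole region where it is controlled back into itself. Our main tool is an $h$-principle on a neighborhood that is fixed \emph{before} the map to be approximated is chosen.

Its basic step rolls a strip into a small coil without changing area, and separates the turns along the characteristic direction of the hypersurface. Separating the sheets of an area-preserving immersion by another coordinate is an idea from symplectic folding \cite{lm} and from Guth's embeddings of polydisks \cite{guth}. We also use the directed embedding theorem in the form given by Eliashberg and Mishachev, and the method of Smale, Shub and Sullivan \cite{ss} of pushing a diffeomorphism toward a skeleton.

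Section \ref{sec:prelim} fixes the definitions and recalls two known theorems. Section \ref{sec:theory} states the results, Section \ref{sec:ex} applies them to examples, and Section \ref{sec:sum} discusses their limits. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Maps are $C^\infty$ unless stated otherwise, and $\Hm^s$ denotes Hausdorff measure. For standard symplectic facts we refer to \cite{ms}.

\subsection{Dissipative systems and symplectic models}

\begin{definition}
A dissipative system in $\R^m$ is a pair $(f,K)$, where $f$ is an orientation-preserving diffeomorphism of $\R^m$ and $K$ is a nonempty compact set with $f(K)\subset\Int K$. Its attractor is $A=\bigcap_{j\geq0}f^j(K)$.
\end{definition}

The main example is the time-$h$ map of a flow with a trapping region. No contraction of volume is assumed.

\begin{definition}\label{def:model}
Let $K\subset\R^m$ be compact and $f(K)\subset K$. A symplectic model of $(f,K)$ with latent dimension $2d$ and defect $\eps\geq0$ consists of a symplectic diffeomorphism $\Phi$ of $\R^{2d}$ and continuous maps $\Enc:K\to\R^{2d}$, $\Dec:\R^{2d}\to\R^m$ such that
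\begin{enumerate}[(i)]
\item $\Dec\circ\Enc=\id$ on $K$;
\item $\bigcup_{k\geq0}\Phi^k(\Enc(K))$ is bounded;
\item for all $x_0\in K$ and all $k\geq0$, the predictions (\ref{eq:pred}) lie in $K$ and satisfy $|x_{k+1}-f(x_k)|\leq\eps$.
\end{enumerate}
\end{definition}

A sequence as in (iii) is called an $\eps$-pseudo-orbit. The cotangent lift is a model with latent dimension $2m$ and defect zero.

\subsection{Approximation by SympNets and by directed embeddings}

\begin{theorem}[\cite{sympnet}]\label{thm:sympnet}
On every compact set, a symplectic diffeomorphism of $\R^{2d}$ is a $C^1$ limit of SympNets with sigmoid activation. These networks are themselves symplectic diffeomorphisms of $\R^{2d}$.
\end{theorem}

\begin{theorem}[{\cite[4.4.1]{em}; see also \cite[2.2.1 and Remarks 2, 3]{wrinkled}}]\label{thm:em}
Let $V\subset\R^n$ be a hypersurface and $C\subset V$ a compact subpolyhedron of positive codimension in $V$. Let $T_t$, $t\in[0,1]$, be a homotopy of hyperplane fields along $V$ with $T_0=TV$. Then a neighborhood of $C$ in $V$ admits an arbitrarily $C^0$-small isotopy $j_t$ in $\R^n$, starting at the inclusion, whose tangent planes are arbitrarily close to $T_t$. If $T_t$ is constant near a subpolyhedron $C_0\subset C$, then $j_t$ can be taken stationary near $C_0$.
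\end{theorem}

The neighborhood in Theorem \ref{thm:em} depends on the homotopy and on the accuracy.

\section{Learning theory for dissipative systems}\label{sec:theory}

\subsection{Dissipative dynamics on a hypersurface}

\begin{theorem}\label{thm:main}
Let $(f,K)$ be a dissipative system in $\R^n$, where $n\geq5$ is odd, and suppose that $\Hm^{n-1}(A)=0$. For every $\eps>0$ there are a dissipative system $(g,K)$ with $|g-f|<\eps$ on $K$, a compactly supported symplectic diffeomorphism $\Phi$ of $\R^{n+1}$, and a diffeomorphism $\theta$ of $\R^{n+1}$ such that
\begin{equation*}
\theta^{-1}\circ\Phi^k\circ\theta(x,0)=(g^k(x),0)\qquad\text{for all }x\in K,\ k\geq0.
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix \ref{proof:main}.
\end{proof}

This is the form of the primary PNN architecture, applied to the state padded with a single zero.

\subsection{Models in arbitrary dimension}

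\begin{theorem}\label{thm:models}
Let $(f,K)$ be a dissipative system in $\R^m$, and suppose that
\begin{equation*}
2d\geq6,\qquad 2d>m,\qquad \Hm^{2d-2}(A)=0.
\end{equation*}
For every $\eps>0$ there is a symplectic model with latent dimension $2d$ and defect $\eps$ whose encoder and decoder are smooth. There is also one in which $\Phi$ is a sigmoid SympNet, the encoder is Lipschitz and the decoder is smooth.
\end{theorem}
\begin{proof}
See Appendix \ref{proof:models}.
\end{proof}

The condition on $A$ holds automatically when $2d\geq m+3$. The second assertion needs more than Theorem \ref{thm:sympnet}, because a small change of $\Phi$ could destroy the invariant hypersurface. We make the hypersurface normally expanding, so that it persists.

\subsection{Lower bounds}

The following elementary bounds show that the dimension in Theorem \ref{thm:main} is optimal, that the defect cannot in general be zero, and that $C^0$ cannot be replaced by $C^1$.

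\begin{theorem}\label{thm:lower}
Let $(f,K)$ be a dissipative system in $\R^m$.
\begin{enumerate}[(i)]
\item Every symplectic model with sufficiently small defect has $2d>m$.
\item If $f$ has a hyperbolic repelling fixed point in $K$, then every model with defect zero and $C^1$ encoder and decoder has $2d\geq2m$.
\item Suppose that $f$ has a hyperbolic attracting fixed point in $K$ and that $g$ is $C^1$-close to $f$. If $\Phi\circ\Enc=\Enc\circ g$ for a $C^1$ embedding $\Enc:K\to\R^{2d}$ and a symplectic map $\Phi$, then $2d\geq2m$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{proof:lower}.
\end{proof}

Combining Theorems \ref{thm:models} and \ref{thm:lower}(i) gives the following.

\begin{corollary}\label{cor:table}
For a dissipative system in $\R^m$, the least latent dimension that admits models of arbitrarily small defect is as follows.
\begin{center}
\upshape
\begin{tabular}{|l|l|c|}
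\hline
State dimension & Attractor & Least latent dimension\\ \hline
$m\geq5$ odd & $\Hm^{m-1}(A)=0$ & $m+1$\\
$m\geq4$ even & zero volume & $m+2$\\
$m\geq3$ odd & arbitrary & $m+1$ or $m+3$\\
$m\geq2$ even & arbitrary & $m+2$ or $m+4$\\ \hline
\end{tabular}
\end{center}
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{A linear contraction}

Let $f(x)=x/2$ on the unit ball of $\R^n$, with $n\geq5$ odd. This map and its $C^1$ neighbors need $2n$ dimensions to embed smoothly in a symplectic map. Yet $f$ is a uniform limit of maps that embed in dimension $n+1$. By Theorem \ref{thm:lower}(iii), none of these maps has a hyperbolic sink.

\subsection{The Lorenz-96 model}

Consider the system \cite{lorenz}
\begin{equation*}
\dot x_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+F,\qquad i\in\mathbb{Z}/m,\quad m\geq4.
\end{equation*}
The quadratic terms preserve $|x|$, so the flow is complete and every ball about the origin of radius greater than $|F|\sqrt m$ is trapping. The divergence is $-m$, so the attractor has zero volume. For the usual choice $m=40$ and any time step, the least latent dimension in Corollary \ref{cor:table} is exactly $42$. The cotangent lift uses $80$.

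\subsection{Flows on spheres}

Let $\phi_h$ be the time-$h$ map of any vector field on $S^m$, with $m\geq3$ odd. Extend the field to a complete field on $\R^{m+1}$ that is its product with $\dot r=-r$ on a collar $K=S^m\times[-1,1]$. Then $A=S^m$ has zero volume, and Theorem \ref{thm:models} applies with $2d=m+3$. Composing the decoder with a smooth extension of the collar projection gives models of $(\phi_h,S^m)$ with arbitrarily small defect. In this approximate sense, all trajectories on the sphere can be represented at once, for all time, with one more degree of freedom than conjectured in \cite{pnn}.

\section{Summary}\label{sec:sum}

Up to an arbitrarily small error per step, a dissipative system can be reproduced for all time by a symplectic map with at most four extra dimensions. Under the conditions in the first two rows of Corollary \ref{cor:table}, the least even dimension above that of the system is enough.

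These are existence results, and they give no bounds on network size or training. The predictions are pseudo-orbits, so they need not stay near the true orbit with the same initial state. The invariant hypersurface in the SympNet construction is repelling, so the all-time statement needs the exact encoder, which we do not claim to be a finite network. The map $\Phi$ is not claimed to come from an autonomous Hamiltonian, and we do not address the exact conjecture of \cite{pnn} for vector fields. We also leave open the case $n=3$ of Theorem \ref{thm:main}, and whether its condition on the attractor can be dropped.

\appendices

\section{An $h$-principle on a fixed neighborhood}\label{app:h}

Let $n=2d-1$. Write points of $\R^n$ as $(z,p)$, with $z\in\R^{2d-2}$, and call the $p$-direction \emph{vertical}. Let $\lambda$ be a primitive of the standard symplectic form on $\R^{2d-2}$, pulled back to $\R^n$. We identify $\R^n$ with the hyperplane $q=0$ in $\R^{2d}$, whose symplectic form is $\omega=\dd\lambda+\dd p\wedge\dd q$. Put $I=[-1,1]$.

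A \emph{regular path} is a smooth family of $1$-forms $\lambda_t$, $t\in[0,1]$, on $\R^n$ such that $\dd\lambda_t$ has rank $n-1$ everywhere. A \emph{move} from $t(0)$ to $t(1)$ is a smooth family $(\psi_s,t(s),S_s)$, $s\in[0,1]$. Here $\psi_s$ is a compactly supported isotopy with $\psi_0=\id$, the $S_s$ are compactly supported functions with $S_0=0$, and $t(s)\in[0,1]$. The move is \emph{exact on} a closed set $X$ if, on some neighborhood of $X$,
\begin{equation}\label{eq:exact}
\psi_s^*\lambda_{t(s)}-\dd S_s=\lambda_{t(0)}\qquad\text{for all }s.
\end{equation}
By isotopy extension and cutting off, it suffices to construct $\psi_s$ and $S_s$ near $X$, as embeddings and functions that are stationary outside a compact set.

Write $(X,t)\to(X',t')$ if, for every neighborhood $O$ of $X'$, there is a move from $t$ to $t'$ that is exact on $X$ and satisfies $\psi_1(X)\subset O$. This relation is transitive. Indeed, choose the second move first. It satisfies (\ref{eq:exact}) on a neighborhood $O'$ of the intermediate set, and we may assume that it sends $O'$ into $O$. Then choose the first move with image in $O'$, and concatenate. All concatenations are reparametrized to be smooth.

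\subsection{Coiling}

\begin{lemma}\label{lem:coil}
For $0<\delta<1$ there is an embedding $c$ of $[-1,1]\times(-\infty,1]\times[-2,2]$ into $\R^3$, in coordinates $(a,b,p)$, with the following properties. It preserves $\dd a\wedge\dd b$, and it is the identity for $b\leq0$. It maps $\{b>0\}$ into $[-1,1]\times(0,\delta)\times\R$, and it preserves the condition $|p|\leq1$.
\end{lemma}

\begin{proof}
Take a unit speed plane curve $\zeta$ of bounded curvature with $\zeta(\ell)=(0,\ell)$ for $\ell\leq\delta/2$, which afterwards stays in $[-\frac12,\frac12]\times[\frac\delta2,\frac{3\delta}4]$. For instance, it may end by winding around a small circle forever. Let $\nu$ be the unit normal that is initially $(1,0)$, and write $\nu'=-\kappa\zeta'$. Put
\begin{equation*}
T(a,\ell)=\zeta(\ell)+y\,\nu(\ell),\qquad y=\frac{2a}{1+\sqrt{1-2\kappa(\ell)a}}.
\end{equation*}
Since $y-\kappa y^2/2=a$, the Jacobian of $T$ is $(1-\kappa y)\,\partial_ay=1$. The map $T$ is the identity for $\ell\leq\delta/2$. It is defined for all $\ell$ when $|a|\leq\rho$, for some $0<\rho<\delta/8$.

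Choose a diffeomorphism $\phi$ of $\R$ that is the identity on $(-\infty,0]$, with $\phi'\geq1$ everywhere and $\phi'\geq1/\rho$ beyond $b_1=\phi^{-1}(\delta/4)$. Then
\begin{equation*}
c_0(a,b)=T\big(a/\phi'(b),\,\phi(b)\big)
\end{equation*}
is an area-preserving immersion. It maps $\{b\leq b_1\}$ injectively to heights at most $\delta/4$, and it maps $\{b>b_1\}$ into $[-1,1]\times(\delta/4,\delta)$. It is also injective on each segment $b=\mathrm{const}$. By compactness and local injectivity, there is $\mu\in(0,1)$ such that distinct points with the same image satisfy $b,b'>b_1$ and $|b-b'|>\mu$.

Take $\chi:\R\to[0,1]$ with $\chi=0$ for $b\leq0$ and $\chi=1$ for $b\geq b_1$, and set
\begin{equation*}
c(a,b,p)=\Big(c_0(a,b),\ (1-\chi(b))\,p+\tfrac12\chi(b)\big(b+\tfrac14\mu p\big)\Big).
\end{equation*}
The last component has positive derivative in $p$, and it lies in $I$ when $p$ does. If two points with different $(a,b)$ had the same image, then $|b-b'|=\mu|p-p'|/4\leq\mu$, a contradiction.
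\end{proof}

Let $\beta$ be a $1$-form on $\R^{n-1}$ with $\dd\beta$ symplectic. A closed coordinate box $Q=Q'\times[-\alpha,\alpha]^2$ is \emph{adapted} to a set $Y$ if its coordinates $(w,a,b)$ are Darboux coordinates near $Q$, with $(a,b)$ a conjugate pair, and $Y=\{b\leq0\}$ near $Q$. By the proof of Darboux's theorem, adapted boxes exist around every boundary point of a smooth domain. They persist, with a small change of coordinates, under $C^\infty$-small changes of the domain and of $\beta$.

\begin{lemma}\label{lem:shave}
Let $Y\subset Y'\subset\R^{n-1}$ be closed sets. Suppose that the closure of $Y'\setminus Y$ lies in the interior of a box $Q$ adapted to $Y$. Then $Y'\times I\to Y\times I$ for the constant path given by the pullback of $\beta$ to $\R^n$.
\end{lemma}

\begin{proof}
Rescaling $(a,b)$ multiplies $\dd a\wedge\dd b$ by a constant, so we may take $\alpha=1$. Choose $b_0\in(0,1)$ with $b<b_0$ on $Y'\cap Q$, and let $0<\delta<\min(b_0,1-b_0)$. Let $b_s$ decrease from $b_0$ to $\delta$. Let $c_s$ be the map of Lemma \ref{lem:coil}, conjugated by the translation $b\mapsto b+b_s$, and acting trivially on $w$.

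On a small neighborhood of $Y'\times I$, apply $c_s$ to the points over $Q\cap\{b>b_s\}$ and fix all other points. The former points stay away from $\partial Q$, and their images again lie over $Q\cap\{b>b_s\}$. We therefore obtain a smooth isotopy of embeddings, starting at the inclusion.

The form $c_s^*\beta-\beta$ is closed on $Q\times[-2,2]$ and vanishes for $b\leq b_s$. It has a primitive that vanishes there, and this primitive extends by zero near $Y'\times I$. So the move is exact. The final image lies in $\big(Y\cup(Q\cap\{b\leq2\delta\})\big)\times I$, and $\delta$ is arbitrarily small.
\end{proof}

\subsection{One handle}

In the next two lemmas we use coordinates $(u,v,p)\in\R^k\times\R^l\times\R=\R^n$, with $l\geq1$. Put $Y=\{(u,v):|v|\leq1\}$ and $X=Y\times I$.

\begin{lemma}\label{lem:moser}
Let $\beta_t$ be a regular path that is pulled back from $\R^k\times\R^l$ and is independent of $t$ for $|u|\geq R$. Then $(X,0)\to(X,1)$.
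\end{lemma}

\begin{proof}
By transitivity and compactness of $[0,1]$, it suffices to prove $(X,t)\to(X,t')$ for all $t,t'$ near a given $t_0$.

Cover the compact set $\partial Y\cap\{|u|\leq R\}$ by the interiors of boxes $Q_1,\dots,Q_J$ adapted to $Y$ for $\beta_{t_0}$. Take functions $\vartheta_j\geq0$ on $\partial Y$, supported in $\Int Q_j$, whose sum is positive on this compact set. Put $Y_0=Y$ and
\begin{equation*}
Y_j=Y\cup\big\{1\leq|v|\leq1+\kappa\,(\vartheta_1+\dots+\vartheta_j)(u,v/|v|)\big\}.
\end{equation*}
Fix $\kappa>0$ small. For all $t'$ near $t_0$, a perturbation of $Q_j$ is adapted to $Y_{j-1}$ for $\beta_{t'}$, and its interior contains the closure of $Y_j\setminus Y_{j-1}$. Applying Lemma \ref{lem:shave} $J$ times gives $(Y_J\times I,t')\to(X,t')$.

Now define Moser's vector field $\xi_t$ on $\R^{n-1}$ by $\iota_{\xi_t}\dd\beta_t=-\dot\beta_t$. It vanishes for $|u|\geq R$, and its local flow $\psi_t$ satisfies
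\begin{equation*}
\frac{\dd}{\dd t}\psi_t^*\beta_t=\dd\big(\beta_t(\xi_t)\circ\psi_t\big).
\end{equation*}
For $t,t'$ close enough to $t_0$, the flow from $t$ to $t'$ maps $Y$ into $Y_J$. Hence $(X,t)\to(Y_J\times I,t')$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:handle}
Let $\lambda_t$ be a regular path such that $\lambda_0$ is pulled back from $\R^k\times\R^l$ and $\lambda_t=\lambda_0$ for $|u|\geq R$. Then there is a move from $0$ to $1$ that is exact on $X$.
\end{lemma}

\begin{proof}
Define $\xi_t$ by $\iota_{\xi_t}\big(\dd p\wedge(\dd\lambda_0)^{d-1}\big)=(\dd\lambda_t)^{d-1}$. This field spans $\ker\dd\lambda_t$, and it equals $\partial_p$ if $t=0$ or $|u|\geq R$. Apply Theorem \ref{thm:em} with $V=\{p=0\}$, $T_t=\xi_t^\perp$, and
\begin{equation*}
C=\{|u|\leq R+2,\ v=0,\ p=0\},\qquad C_0=C\cap\{|u|\geq R+1\}.
\end{equation*}
This is where $l\geq1$ is needed. We obtain a $C^0$-small isotopy $j_t$ of a neighborhood of $C$ in $V$, with image transverse to $\xi_t$.

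Let $e_t(u,v,p)$ be the point reached from $j_t(u,v)$ by flowing along $\xi_t$ for time $p$. For small $r>0$ this is an embedding of $\{|u|\leq R+2,\ |v|\leq r,\ |p|\leq r\}$. It is the identity if $t=0$ or $|u|\geq R+1$. Being $C^0$-small, it extends by the identity to an embedding of
\begin{equation*}
\{|v|\leq r,\ |p|\leq r\}\cup\{|u|\geq R+2\}.
\end{equation*}
The set $M=\{|v|<2,\ |p|<2\}$ can be shrunk into this domain by an isotopy $(u,v,p)\mapsto(u,\rho_s(u)v,\rho_s(u)p)$ with $\rho_s=1$ for $|u|\geq R+3$. This isotopy preserves the vertical direction.

Perform the shrinking first, with $t=0$, and then apply $e_t$. The result is an isotopy of embeddings $E_s:M\to\R^n$, stationary for large $|u|$, and a path $t(s)$ from $0$ to $1$, such that $E_s^*\dd\lambda_{t(s)}$ has vertical kernel. Therefore
\begin{equation*}
E_s^*\lambda_{t(s)}=\beta_s+\dd h_s,\qquad h_s=\int_0^p\big(E_s^*\lambda_{t(s)}\big)(\partial_p)\,\dd p,
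\end{equation*}
where $\beta_s$ is pulled back from the $(u,v)$-space. If $s=0$ or $|u|$ is large, then $h_s=0$ and $\beta_s=\lambda_0$.

Identify $M$ with $\R^n$ by a product diffeomorphism that is the identity near $X$. Lemma \ref{lem:moser} gives a move $(\psi_\tau,s(\tau),S_\tau)$ in $M$ for the path $\beta_s$. Near $X$, the required move is given by the embeddings $E_{s(\tau)}\circ\psi_\tau$, the times $t(s(\tau))$, and the functions $S_\tau+h_{s(\tau)}\circ\psi_\tau$.
\end{proof}

\subsection{A complex of codimension two}

\begin{proposition}\label{prop:h}
Let $U\subset\R^n$ be open. Let $Z\subset U$ be a finite complex of convex cells of dimension at most $n-2$ and diameter less than $\eps$, none containing a vertical segment. Then $Z$ has a compact neighborhood $W\subset U$ with the following property. For \emph{every} regular path with $\lambda_0=\lambda$, there is a move from $0$ to $1$ that is exact on $W$, is supported in $U$, and satisfies $|\psi_s-\id|\leq n\eps$.
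\end{proposition}

\begin{proof}
A move from $0$ to $1$ transforms $\lambda_t$ into the regular path $\psi_s^*\lambda_{t(s)}-\dd S_s$, which again starts at $\lambda$. Transforming further by a move $(\psi'_r,s(r),S'_r)$ amounts to the single move
\begin{equation*}
\big(\psi_{s(r)}\circ\psi'_r,\ \ t(s(r)),\ \ S_{s(r)}\circ\psi'_r+S'_r\big).
\end{equation*}
So it suffices to make the path constant near $W$ by successive transformations.

We use induction on skeleta. Suppose that $W'$ works for the $(k-1)$-skeleton, with displacement at most $k\eps$. For $k=0$, take $W'=\emptyset$. Each $k$-cell $\tau$ lies in $\{v=0,\ p'=0\}$ for suitable affine coordinates $(u,v,p')$ in which $(u,v)$ depend only on $z$. Here $v$ has $n-1-k\geq1$ components. Choose a relatively open convex set $\tau'$, with closure in the relative interior of $\tau$, such that $\tau\setminus\tau'\subset\Int W'$. Put
\begin{equation*}
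N_\tau=\{u\in\tau',\ |v|<2\delta,\ |p'|<2\delta\},\qquad
H_\tau=\{u\in\tau,\ |v|\leq\delta,\ |p'|\leq\delta\}.
\end{equation*}
For small $\delta$, the sets $\overline{N_\tau}$ lie in $U$, have diameter less than $\eps$, and are pairwise disjoint. Each of them misses the $(k-1)$-skeleton and the sets $H$ of the other $k$-cells. We may also assume that
\begin{equation*}
\{u\in\tau\setminus\tau',\ |v|\leq2\delta,\ |p'|\leq2\delta\}\subset\Int W'.
\end{equation*}
Choose a compact neighborhood $W''\subset W'$ of the $(k-1)$-skeleton that misses every $\overline{N_\tau}$, and put $W=W''\cup\bigcup_\tau H_\tau$. This is a neighborhood of the $k$-skeleton, and it does not depend on the path.

Given a path, first make it equal to $\lambda$ near $W'$. Identify $N_\tau$ with $\R^k\times\R^{n-1-k}\times\R$ by a product diffeomorphism that takes $H_\tau\cap N_\tau$ to $X$. Lemma \ref{lem:handle} gives a move supported in $N_\tau$ that makes the path equal to $\lambda$ near $H_\tau$. Do this for one cell after another. The supports are disjoint and miss $W''$, so earlier equalities near $W$ persist, and the displacement grows by at most $\eps$.
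\end{proof}

\section{Moving the attractor to codimension two}\label{app:spine}

Throughout this appendix, $(f,K)$ satisfies the hypotheses of Theorem \ref{thm:main}, and $\varphi=f^{-1}$. Pushing $f$ toward an $(n-2)$-skeleton could create orbits that stay forever near the dual $1$-skeleton. The next lemma is used to exclude them.

We use the following consequence of a diagonal argument. If a continuous map defined on a compact set has no infinite orbit in that set, then for some $\delta>0$ its $\delta$-pseudo-orbits in that set have bounded length.

For a cubic lattice in $\R^n$, let $\Gamma$ be its $1$-skeleton, and let $\Gamma_K$ be the union of the closed edges that meet $K$.

\begin{lemma}\label{lem:graph}
For every $\eps_1>0$ and every sufficiently fine cubic lattice, there is a continuous map $\gamma:\Gamma_K\to\Gamma$ with $|\gamma-\varphi|<\eps_1$ that has no infinite orbit in $\Gamma_K$.
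\end{lemma}

\begin{proof}
Put $K^+=\varphi(K)$. This is a trapping region with attractor $A$, and $K\subset\Int K^+$. Fix a compact neighborhood $K'\subset\Int K^+$ of $K$, and a closed ball $B$ whose interior contains $\varphi(K^+)$. Let $\eta>0$ be small. We first build a finite abstract graph $P$ with a map to $\R^n$. We say that a point of $P$ lies \emph{over} its image, and we measure diameters in the image.

\emph{The base.} Choose a finite set $V\subset B\setminus A$ that is $\eta$-dense in $B$. Every $\varphi$-orbit outside $A$ leaves $K^+$, so we can enlarge $V$ until $\varphi(V\cap K^+)\subset V$. Join any two points of $V$ at distance at most $3\eta$ by an edge that has diameter at most $4\eta$ and avoids $A$. Two straight segments suffice: since $\Hm^{n-1}(A)=0$, the rays from either endpoint through $A$ fill a set of zero volume. Call this graph $P_0$. Two points of $V$ at distance $r$ are joined in $P_0$ by a path of diameter at most $r+O(\eta)$.

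\emph{The levels.} Choose $k\geq1$ so that $\varphi^k$ carries the image of $P_0$ outside $K^+$. Take copies $P_0\times\{j\}$, $0\leq j\leq k$, and map the $j$th copy to $\R^n$ by $\varphi^j$. For $v\in V\cap K^+$ and $j\geq1$, identify $(v,j)$ with $(\varphi(v),j-1)$. The shift $(x,j)\mapsto(x,j+1)$ is then well defined over $K^+$, and it covers $\varphi$.

\emph{The rungs.} Subdivide each edge of $P_0$ at least once, in the same way at all levels, so that all pieces have diameter less than $\eta$. Join each new vertex $x$ of level $j\geq1$ that lies over $B$ to a base vertex $b(x)$, by a straight edge of length at most $\eta$. Call this edge a rung of level $j$. This completes $P$. Thanks to the rungs,
\begin{equation}\label{eq:lc}
\text{points of $P$ over $K^+$ at distance $O(\eta)$ are joined by a path of diameter $O(\eta)$.}
\end{equation}

\emph{A map of $P$.} Let $P'$ be the part of $P$ over $K'$. For small $\eta$, all edges that meet $P'$ lie over $K^+$. Define $\gamma_P:P'\to P$ to be the shift on the levels. For the rung from $x$ to $b(x)$, let $x'$ be the shift of $x$. Map this rung to the rung of $x'$, followed by a short path in the base from $b(x')$ to $\varphi(b(x))$. Then $\gamma_P$ is continuous, and it covers $\varphi$ up to $O(\eta)$.

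A point on a rung of level $j$ goes to a rung of level $j+1$ or to the base. A point on level $j$ goes to level $j+1$. Neither level $k$ nor its rungs meet $P'$. Thus $\gamma_P$ has no infinite orbit in $P'$.

\emph{Passing to the lattice.} Perturb the map $P\to\R^n$ by less than $\eta$ to a piecewise linear embedding, and regard $P$ as a subset of $\R^n$. Choose $\delta<\eta$ such that $\gamma_P$ has no infinite $\delta$-pseudo-orbit in $P'$. Let $\rho_0:O\to P$ be a retraction of a neighborhood that moves points by less than $\delta/2$. For every sufficiently fine lattice, approximation by lattice paths gives a continuous map $\iota:P\to\Gamma$ that moves points by less than $\delta/2$ and uses only edges contained in $O$.

Define $\rho:\Gamma_K\to P$ to be $\rho_0$ on the vertices and edges contained in $O$. Send each remaining vertex to a base vertex within distance $2\eta$, and extend over the remaining edges by (\ref{eq:lc}). Then $\rho$ moves points by $O(\eta)$, so it takes values in $P'$ when $\eta$ is small.

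The map $\gamma=\iota\circ\gamma_P\circ\rho$ is within $O(\eta)$ of $\varphi$. Since $\rho=\rho_0$ on $\iota(P)\cap\Gamma_K$, the map $\rho$ would send an infinite orbit of $\gamma$ to an infinite $\delta$-pseudo-orbit of $\gamma_P$. Hence there is no such orbit.
\end{proof}

\begin{proposition}\label{prop:spine}
For every $\eps>0$ there are an open set $U\subset K$, a complex $Z\subset U$ as in Proposition \ref{prop:h}, and an integer $N$ with the following property. For every neighborhood $W$ of $Z$ there is a dissipative system $(F,K)$ such that $|F-f|<\eps$ on $K$, $F(\overline U)\subset\Int W$, and every $F$-orbit starting in $K$ meets $U$ in fewer than $N$ steps.
\end{proposition}

\begin{proof}
Fix a compact neighborhood $L\subset\Int K$ of $f(K)$. Take $\eps_1$ small, and apply Lemma \ref{lem:graph} to a lattice of mesh less than $\eps_1$. Orient the lattice so that no proper face of a cube contains a vertical segment. Choose $\delta<\eps_1$ and $N_0$ such that $\gamma$ has no $3\delta$-pseudo-orbit with $N_0$ points in $\Gamma_K$.

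\emph{A flow toward the dual skeleton.} In lattice coordinates, put $s_i=\sin^2(\pi x_i)$ and $\Pi=\sum_{i<j}s_is_j$. The gradient flow $r_T$ of $\Pi$ preserves each closed cube, and along it
\begin{equation*}
\dot s_i=4\pi^2s_i(1-s_i)\sum_{j\neq i}s_j.
\end{equation*}
Let $s$ be the second largest of the $s_i$. The flow preserves their order, so $\dot s\geq4\pi^2s^2(1-s)$. We have $\Gamma=\{s=0\}$, while $Z_\infty=\{s=1\}$ is the $(n-2)$-skeleton of the dual lattice. Hence, as $T\to\infty$, the map $r_T$ carries compact sets disjoint from $\Gamma$ uniformly toward $Z_\infty$. Likewise, $r_{-T}$ carries compact sets disjoint from $Z_\infty$ uniformly toward $\Gamma$.

The function $\Pi$ is analytic and periodic, with zero set $\Gamma$. The \L ojasiewicz inequality \cite{loj} gives $|\nabla\Pi|\geq c\,\Pi^{\vartheta}$ near $\Gamma$, with $c>0$ and $\vartheta<1$. So a descending trajectory from a point $x$ near $\Gamma$ has length $O(\Pi(x)^{1-\vartheta})$. Choose $\delta'<\delta$ such that the closed $\delta'$-neighborhood $\Gamma'$ of $\Gamma$ misses $Z_\infty$ and
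\begin{equation}\label{eq:slide}
|r_{-T}(x)-x|<\delta\qquad\text{for all }x\in\Gamma',\ T\geq0.
\end{equation}

\emph{Realizing $\gamma$.} We claim that there is a diffeomorphism $\alpha$, isotopic to the identity, with $|\alpha-\id|=O(\eps_1)$ and
\begin{equation}\label{eq:realize}
|\alpha\circ\varphi-\gamma|<\delta'/2\qquad\text{on }\Gamma_K.
\end{equation}
Subdivide $\Gamma_K$ so that the $\varphi$-images of its edges have diameter less than $\eps_1$. Move the $\varphi$-images of the vertices, inside disjoint thin tubes of diameter $O(\eps_1)$, to generic points very close to their $\gamma$-images. Next choose a generic embedding of the graph that is smooth on edges, is within $\delta'/2$ of $\gamma$, and agrees with the current embedding near the vertices. Perturb the linear homotopy between the two embeddings into general position, keeping it fixed near the vertices. Since $n\geq5$, it becomes an isotopy, and the two-dimensional tracks of different edges meet only at common vertices. Extend it to an ambient isotopy supported in disjoint neighborhoods of the moving parts of the tracks. These have diameter $O(\eps_1)$, which proves the claim.

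\emph{The perturbation.} Put
\begin{equation*}
F_0=f\circ\alpha^{-1},\qquad F=r_T\circ F_0,\qquad U=(\Int K)\setminus\Gamma',
\end{equation*}
and let $Z$ be the union of the $(n-2)$-cubes of $Z_\infty$ that meet $L$. If $\eps_1$ was small enough, then $Z\subset U$ and its cells have diameter less than $\eps$. Moreover, for all $T\geq0$, we have $F(K)\subset L$ and $|F-f|<\eps$ on $K$.

If $x\in K$ and $F_0(x)\in\Gamma$, then (\ref{eq:realize}) puts $x$ within $\delta'/2$ of $\Gamma$. Hence $F_0(\overline U)$ misses $\Gamma$, and $F(\overline U)\subset\Int W$ for large $T$.

Finally, let $x_0\in K$, and suppose that $x_i=F^i(x_0)$ avoids $U$ for $1\leq i\leq N_0$. Then $x_i\in\Gamma'\cap L$. By (\ref{eq:slide}), the point $y_i=r_{-T}(x_i)=F_0(x_{i-1})\in L$ is within $\delta$ of $x_i$. If $T$ is large, independently of $x_0$, then $y_i$ is so close to a point $y_i'\in\Gamma_K$ that
\begin{equation*}
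|y_i-y_i'|<\delta,\qquad |x_{i-1}-\gamma(y_i')|=|F_0^{-1}(y_i)-\gamma(y_i')|<\delta.
\end{equation*}
So $|y'_{i-1}-\gamma(y'_i)|<3\delta$ for $2\leq i\leq N_0$, and $y'_{N_0},\dots,y'_1$ is a $3\delta$-pseudo-orbit of $\gamma$. This is a contradiction, so we may take $N=N_0+1$.
\end{proof}

\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

Take $\eps'>0$ small. We make the choices in the following order: $U,Z,N$ from Proposition \ref{prop:spine} with $\eps'$; then $W$ from Proposition \ref{prop:h}; then $F$ from Proposition \ref{prop:spine} for this $W$.

Every orientation-preserving diffeomorphism of $\R^n$ is isotopic to the identity. Let $f_t$ be an isotopy from $\id$ to $F$. Apply Proposition \ref{prop:h} to the regular path $\lambda_t=f_t^*\lambda$, and put $G_s=f_{t(s)}\circ\psi_s$. Then $G_0=\id$, and on a neighborhood $O$ of $W$,
\begin{equation}\label{eq:G}
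G_s^*\lambda-\lambda=\dd S_s.
\end{equation}
Set $g=G_1=F\circ\psi_1$. Since $\psi_1$ is supported in $U\subset K$, we have $g(K)=F(K)$, $g(\overline U)=F(\overline U)\subset\Int W$, and $g=F$ outside $U$. Therefore
\begin{equation}\label{eq:absorb}
g(W)\subset\Int W,\qquad g^N(K)\subset W.
\end{equation}
Also $|\psi_1-\id|\leq n\eps'$, so $|g-f|<\eps$ on $K$ if $\eps'$ is small.

Let $\xi_s$ be the vector field that generates $G_s$. Differentiating (\ref{eq:G}) gives
\begin{equation*}
\iota_{\xi_s}\dd\lambda=\dd h_s\quad\text{on }G_s(O),\qquad h_s=\dot S_s\circ G_s^{-1}-\lambda(\xi_s).
\end{equation*}
On $\R^{n+1}$ define $H_s(x,q)=h_s(x)+q\,\dd p(\xi_s(x))$. At points of $G_s(O)\times\{0\}$,
\begin{equation*}
\dd H_s=\iota_{\xi_s}\dd\lambda+\dd p(\xi_s)\,\dd q=\iota_{\xi_s}\omega.
\end{equation*}
So the Hamiltonian vector field of $H_s$ equals $\xi_s$ there. Cut off $H_s$ outside a large ball, and let $\Phi$ be the time-one map. Then $\Phi(x,0)=(g(x),0)$ for $x$ near $W$.

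Put $\theta=\Phi^{-N}\circ(g^N\times\id)$. For $x\in K$, (\ref{eq:absorb}) gives
\begin{equation*}
\Phi\circ\theta(x,0)=\Phi^{-N}\big(g^{N+1}(x),0\big)=\theta(g(x),0).
\end{equation*}
Since $g(K)\subset K$, this identity can be iterated. \qed

\subsection{Proof of Theorem \ref{thm:models}}\label{proof:models}

Let $n=2d-1$. Replace $f$ by $(x,y)\mapsto(f(x),y/2)$ and $K$ by $K\times I^{n-m}$. The new attractor is $A\times\{0\}$. A model of the new system gives a model of the old one, by encoding $(x,0)$ and discarding $y$ after decoding. So we may assume $m=n$.

Let $\mathrm{pr}$ denote the projection that forgets $q$. Theorem \ref{thm:main} gives the smooth model $\Enc(x)=\theta(x,0)$, $\Dec=\mathrm{pr}\circ\theta^{-1}$. To obtain a SympNet, we modify its proof.

\emph{Normal expansion.} After $W$ is chosen, take a function $\ell(z,p)$ with the following properties. It is nondecreasing in $p$, it is within $\eps'$ of $p$, it equals $p$ outside a compact subset of $\Int W$, and $\partial_p\ell=0$ on a neighborhood $W_0\subset W$ of $Z$. Such a function exists locally in $z$, because each vertical line meets $Z$ in finitely many points. A partition of unity in $z$ preserves these properties.

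For $0<\mu\leq1$, the map
\begin{equation*}
\kappa_\mu(z,p)=\big(z,\ \mu p+(1-\mu)\ell(z,p)\big)
\end{equation*}
is a diffeomorphism supported in $\Int W$, and it preserves $\lambda$. Choose $F$ with $F(\overline U)\subset\Int W_0$, and replace $g$ by $\kappa_\mu\circ F\circ\psi_1$. Extend the isotopy $G_s$ by letting the parameter of $\kappa$ run from $1$ to $\mu$. Then (\ref{eq:G}) and (\ref{eq:absorb}) still hold, and we construct $\Phi=(\Phi_1,\Phi_2)\in\R^n\times\R$ as before.

Near $W$ we have $\|g'\|\leq\Lambda$, with $\Lambda$ independent of $\mu$. Since $g$ preserves $\dd\lambda$ there, $g'\partial_p=\nu\,\partial_p$ for a function $\nu$, and $\nu=O(\mu)$. Symplecticity gives $\nu\,\partial_q\Phi_2=1$ at $q=0$, where also $\Phi_2=0$ and $\partial_x\Phi_2=0$. Fix $\mu$ so that $|\partial_q\Phi_2|>\Lambda+4$ on $W\times\{0\}$. For the estimates below, rescale the coordinate $q$ so that $|\partial_q\Phi_1|<1$ there.

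\emph{Persistence.} We use Hadamard's graph transform. Choose $r>0$ small, and then a SympNet $\Psi$ sufficiently $C^1$-close to $\Phi$, by Theorem \ref{thm:sympnet}. Whenever $\operatorname{dist}(x,W)\leq2r$ and $|q|\leq r$, we then have $\Psi_1(x,q)\in W$ and
\begin{equation*}
\|\partial_x\Psi_1\|\leq\Lambda+1,\quad |\partial_q\Psi_1|\leq1,\quad |\partial_x\Psi_2|\leq1,\quad |\partial_q\Psi_2|\geq\Lambda+4,\quad |\Psi_2(x,0)|\leq r.
\end{equation*}
Let $\chi:W\to[-r,r]$ be $1$-Lipschitz, and consider
\begin{equation*}
\Delta(x,q)=\Psi_2(x,q)-\chi(\Psi_1(x,q)).
\end{equation*}
This function is monotone in $q$, with slope at least $\Lambda+3$ in absolute value, and $|\Delta(x,0)|\leq2r$. So for $x\in W$ it has a unique zero $q=\chi^*(x)$ in $[-r,r]$.

If $x,x'\in W$ and $|x-x'|\leq2r$, then $|\Delta(x,q)-\Delta(x',q)|\leq(\Lambda+2)|x-x'|$, and hence $|\chi^*(x)-\chi^*(x')|\leq|x-x'|$. For more distant pairs this last inequality is automatic. The map $\chi\mapsto\chi^*$ contracts the supremum distance by the factor $1/(\Lambda+3)$. Its fixed point $\chi$ satisfies
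\begin{equation*}
\Psi(x,\chi(x))=\big(g_1(x),\chi(g_1(x))\big),\qquad g_1(x)=\Psi_1(x,\chi(x))\in W.
\end{equation*}

Put $\Enc=\Psi^{-N}\circ(\id,\chi)\circ g^N$ and $\Dec=g^{-N}\circ\mathrm{pr}\circ\Psi^N$, so that $\Dec\circ\Enc=\id$. By the choice of $r$ and $\Psi$, the map $\tilde g=g^{-N}\circ g_1\circ g^N$ is as close to $g$ on $K$ as we wish. In particular $\tilde g(K)\subset K$ and $|\tilde g-f|<\eps$. Finally $\Psi\circ\Enc=\Enc\circ\tilde g$, so the latent orbits stay in the compact set $\Enc(K)$ and the predictions are orbits of $\tilde g$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{proof:lower}

(i) The encoder is injective, so $2d\geq m$ by invariance of domain. Suppose that $2d=m$. The nonempty compact set $f(K)$ is not open, so it is a proper subset of $\Int K$. For small $\eps$ there is therefore an open ball $O\subset K$ at distance greater than $\eps$ from $f(K)$. No prediction $x_k$ with $k\geq1$ lies in $O$. It follows that the open sets $\Phi^k(\Enc(O))$, $k\geq0$, are pairwise disjoint. They have equal positive volume and lie in a bounded set, which is impossible.

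(ii) Let $x_0$ be the fixed point. Singular values of a symplectic matrix come in reciprocal pairs, so $(\Phi^k)'(\Enc(x_0))$ has norm at most one on some $d$-dimensional subspace. If $d<m$, this subspace contains a nonzero vector $\Enc'(x_0)w_k$, since $\Enc'(x_0)$ is injective. The derivative of $\Dec$ is bounded along the latent orbit. Differentiating $f^k=\Dec\circ\Phi^k\circ\Enc$ gives $|f'(x_0)^kw_k|\leq C|w_k|$, with $C$ independent of $k$. This is impossible at a hyperbolic repelling point.

(iii) The map $g$ also has a hyperbolic attracting fixed point $x_0\in\Int K$. The image of $\Enc'(x_0)$ is an $m$-dimensional subspace on which the powers of the symplectic matrix $\Phi'(\Enc(x_0))$ tend to zero. It is therefore isotropic, and $m\leq d$. \qed

\end{document}
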